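# A Short Proof of the Minimax Regret in Semiparametric Contextual Pricing via Median-Centered Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Han, Lv, Xu, and Zhou (2026) studied contextual pricing with a linear utility, an unknown $\beta$-Hölder noise tail, and quadratic revenue growth. They proved the regret bound $\widetilde O\big(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT}\big)$ and showed that the exponent of $T$ is optimal. We give a short, self-contained proof of both bounds. Our policy rounds the prices proposed by a finite set of experts onto a geometric grid centered at their weighted median, and runs EXP4 on the resulting $O(\log T)$ prices. Quadratic growth lets us absorb the rounding cost into half of the seller's own regret, and the rate follows by counting experts. The upper bound needs no localization phase, concavity, convex bandit algorithm, implicit function theorem, or concentration inequality. A variant runs in polynomial time for fixed $\beta$. The lower bound reduces to one Lipschitz estimate and Pinsker's inequality.

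## 1. Introduction

A seller who posts personalized prices learns about demand only by seeing which offers are accepted. In the semiparametric version of this problem, the customer in period $t$ has a context $\mathsf c_t$ and a valuation

$$v_t=u_t+\xi_t,\qquad u_t=\mu_*(\mathsf c_t).$$

Both the utility map $\mu_*$ and the tail function $g$ of the noise are unknown. A price $p$ earns $r(u_t,p)=p\,g(p-u_t)$ in expectation. The seller competes with the oracle price $p^*(u_t)$ that maximizes this revenue.

Suppose that $\mu_*$ is linear in $d$ variables, that $g$ is $\beta$-Hölder with $\beta\ge2$, and that the revenue lost at $p$ is comparable to $(p-p^*(u))^2$. The main result of Fan et al. (2026) is that regret

$$\widetilde O\Big(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT}\Big)\tag{1}$$

is attainable, and that the first term cannot be improved beyond logarithmic factors.

Their policy, ORBIT, estimates $u_t$, searches for a price range on which revenue is concave, and solves a convex bandit problem inside that range. The last step relies on the adversarial convex bandit theorem of Fokkema et al. (2024), which has a substantial proof of its own. We show that quadratic growth can be used directly, over the whole price interval.

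### 1.1 Our contributions

**A rounding inequality in place of convex optimization.** Consider weighted experts who each propose a price, and let $m$ be the weighted median proposal. At least half of the weight is as far from $p^*$ as $m$ is, or farther. A seller who samples an expert therefore already loses at least a constant times $(m-p^*)^2$. She can thus afford to move each proposal by a small fraction of its distance to $m$, which leaves only $O(\log T)$ distinct prices. This gives regret $O(\sqrt{T\log T\log N})$ with $N$ experts, plus a multiple of the best expert's squared price error (Proposition 1).

**The optimal rate under linear utility.** Counting experts yields (1) with one logarithmic factor (Theorem 2). The contexts may be chosen adaptively, and the constant is uniform over the model class. We also prove the lower bound, with all the normalizations that Fan et al. impose on the hard instances (Theorem 3). Table 1 compares the two proofs.

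| Step | Fan et al. (2026) | This paper |
|---|---|---|
| Approximating $p^*$ | Implicit function theorem in Hölder classes | A one-line comparison of maximizers |
| Learning prices | Grid search, concentration, local concavity, trust regions, a cited convex bandit theorem | Rounding and EXP4, both proved here |
| Learning the utility | Forced exploration, confidence bounds, an independence argument | A net of the parameter ball |
| Lower bound | Local regret counters, a two-case divergence bound, a majority decoder | One Lipschitz bound and Pinsker's inequality |

*Table 1. Ingredients of the two proofs.*

We obtain (1) with a different policy and do not reanalyze ORBIT. The simplest version of our policy takes exponential time. Proposition 2 gives the same regret in polynomial time for fixed $\beta$.

**General utilities.** The same argument covers any utility class with finite covering numbers. It gives the sparse and Hölder rates of Fan et al., or better ones, without their conditions on the context distribution (Section 5).

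### 1.2 Related works

The theorem we reprove is due to Fan et al. (2026), and we know of no other proof of it. The ideas of approximating the oracle price map bin by bin and of supplying a scalar pilot are theirs. Our hard instances are their odd-bump construction with a more convenient baseline. Without a shape condition on revenue, the optimal exponent is $(\beta+1)/(2\beta+1)$ (Gong et al. 2026).

EXP4 and its analysis are due to Auer et al. (2002). Xu and Wang (2022) applied it to a discretized class of pricing policies and obtained regret $\widetilde O(T^{3/4})$ without smoothness.

The closest antecedent of our rounding step is the one-dimensional kernel of Bubeck, Eldan, and Lee (2016). They smooth each action toward the mean of the exponential weights and charge the smoothing error to the learner's own loss. Saha et al. (2021) carried this kernel over to contextual problems with scalar predictions. Both works assume convex losses. We borrow their charging principle and realize it by deterministic rounding around a median, for which quadratic growth suffices.

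The other ingredients are classical. Lemma 1 is a standard perturbation bound (Bonnans and Shapiro 2000, Chapter 4). Counting smooth functions by rounded Taylor coefficients goes back to Kolmogorov and Tikhomirov (1959). The exploration rule in Proposition 2 is that of Tullii et al. (2024), also used by Fan et al. The lower bound combines Assouad's method (see Tsybakov 2009) with the uninformative-price argument of Broder and Rusmevichientong (2012).

*Organization.* Section 2 states the model and Section 3 analyzes the policy. Section 4 gives the upper and lower bounds for linear utility, and Section 5 treats other utilities. The appendices contain the remaining proofs.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathsf P_I$ for projection onto an interval $I$. Throughout, $T\ge2$. The letter $C$ denotes constants that depend only on $\beta,L_g,\sigma_r,L_r,V$, and $C_\theta$, all defined below.

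## 2. Problem formulation and assumptions

### 2.1 Pricing from purchase decisions

Prices lie in $[0,p_{\max}]$. A change of monetary unit affects only constants, so we take $p_{\max}=1$.

In period $t$ the seller sees $\mathsf c_t$, posts $p_t$, and observes $y_t=\mathbf 1\{u_t+\xi_t\ge p_t\}$. The noise $\xi_t$ is independent of $(\mathsf c_t,p_t)$ and the past, with tail $g(z)=\mathbb P(\xi_t\ge z)$. The context may depend on the past. Define

$$\Delta(u,p)=\max_{p'\in[0,1]}r(u,p')-r(u,p),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(u_t,p_t).$$

### 2.2 Smoothness and quadratic growth

The following three assumptions are those of Fan et al. As in their work, the policy may be tuned using bounds on the constants.

**Assumption A (Boundedness).** The map $\mu_*$ takes values in a known compact interval $\mathcal U$ of positive length. Set $V=1+\max_{u\in\mathcal U}|u|$.

**Assumption B (Smoothness).** Let $\beta\ge2$ and $k=\lfloor\beta\rfloor$. On $[-V,V]$, the tail $g$ is $C^k$ and its derivatives of orders $1,\dots,k$ are bounded by $L_g$. Its degree-$k$ Taylor polynomial $P_z$ at $z$ satisfies

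$$|g(z')-P_z(z')|\le L_g|z'-z|^\beta,\qquad z,z'\in[-V,V].$$

**Assumption C (Strong unimodality).** There are constants $0<\sigma_r\le L_r$ such that, for each $u\in\mathcal U$, the function $r(u,\cdot)$ has a maximizer $p^*(u)\in(0,1)$ with

$$\frac{\sigma_r}2(p-p^*(u))^2\le\Delta(u,p)\le\frac{L_r}2(p-p^*(u))^2,\qquad p\in[0,1].$$

We never differentiate $p^*$. We use only the following stability property.

**Lemma 1.** *Let $u\in\mathcal U$, and let $J\subset[0,1]$ be a closed interval containing $p^*(u)$. Suppose that $\phi$ is $C^1$ and $|\phi'-\partial_pr(u,\cdot)|\le\varepsilon$ on $J$. Then every maximizer of $\phi$ over $J$ is within $2\varepsilon/\sigma_r$ of $p^*(u)$. In particular, $p^*$ is Lipschitz with constant $L_p=4L_g/\sigma_r$.*

## 3. Exponential weights with scalar pilots

Assumptions A–C are in force throughout this section.

### 3.1 Rounding toward the median

Set $\kappa=\sqrt{\sigma_r/(12L_r)}$ and $n_0=\lceil(\log T)/(2\kappa)\rceil$, so that $(1-\kappa)^{n_0}\le T^{-1/2}$. The grid

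$$D=\{0\}\cup\{\pm(1-\kappa)^j:0\le j\le n_0\}$$

has $K=2n_0+3\le C\log T$ points. For $x\in[-1,1]$, let $\langle x\rangle$ be $x$ rounded toward zero onto $D$.

Consider prices $a(1),\dots,a(N)\in[0,1]$ and a probability vector $w$ on $[N]$. A *weighted median* is a point $m\in[0,1]$ such that $\{i:a(i)\le m\}$ and $\{i:a(i)\ge m\}$ both have weight at least $1/2$. The rounded prices are

$$\bar a(i)=m+\langle a(i)-m\rangle.\tag{2}$$

They take at most $K$ values. Each lies between $m$ and $a(i)$, and hence in $[0,1]$.

**Lemma 2 (Rounding inequality).** *For every $u\in\mathcal U$ and $i\in[N]$,*

$$\Delta(u,\bar a(i))\le\frac12\sum_jw(j)\Delta(u,\bar a(j))+\frac{3L_r}2\Big((a(i)-p^*(u))^2+\frac1T\Big).$$

*Proof.* Write $p^*=p^*(u)$. Rounding moves no price across $m$. So at least half of the weight satisfies $|\bar a(j)-p^*|\ge|m-p^*|$, and

$$\sum_jw(j)\Delta(u,\bar a(j))\ge\frac{\sigma_r}4(m-p^*)^2.\tag{3}$$

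By the definition of $D$, either $\bar a(i)=(1-\lambda)a(i)+\lambda m$ for some $\lambda\in[0,\kappa]$, or $|\bar a(i)-a(i)|\le T^{-1/2}$. In both cases,

$$|\bar a(i)-p^*|\le|a(i)-p^*|+\kappa|m-p^*|+T^{-1/2}.$$

Squaring, and using Assumption C and $3L_r\kappa^2/2=\sigma_r/8$, gives

$$\Delta(u,\bar a(i))\le\frac{\sigma_r}8(m-p^*)^2+\frac{3L_r}2\Big((a(i)-p^*)^2+\frac1T\Big).$$

Now apply (3). ∎

### 3.2 The policy and its regret against experts

Suppose that $N\ge2$ experts propose prices $a_t(i)\in[0,1]$ in each period, before $p_t$ is chosen.

> **Algorithm 1 (EXP4 with median-centered rounding).** Set $\alpha=\sqrt{2\log N/(KT)}$ and let $w_1$ be uniform on $[N]$. In period $t$:
>
> 1. Round the proposals by (2), using the weights $w_t$, to obtain $\bar a_t(i)$.
> 2. Draw $p_t$ from the distribution $Q_t(p)=\sum_iw_t(i)\mathbf 1\{\bar a_t(i)=p\}$. Post it and set $\ell_t=1-p_ty_t$.
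> 3. Set $\hat\ell_t(i)=\ell_t\,\mathbf 1\{\bar a_t(i)=p_t\}/Q_t(p_t)$ and $w_{t+1}(i)\propto w_t(i)e^{-\alpha\hat\ell_t(i)}$.

**Proposition 1.** *Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le2\sqrt{2KT\log N}+3L_r\Big(1+\min_{i\in[N]}\mathbb E\sum_t(a_t(i)-p^*(u_t))^2\Big).$$

*Proof.* We first recall the EXP4 calculation. Step 3 gives $\sum_jw_t(j)\hat\ell_t(j)=\ell_t$ and $\sum_jw_t(j)\hat\ell_t(j)^2\le1/Q_t(p_t)$. Fix $i$. The normalizing constants of the weights telescope, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence

$$-\log N-\alpha\sum_t\hat\ell_t(i)\le\sum_t\log\sum_jw_t(j)e^{-\alpha\hat\ell_t(j)}\le\sum_t\Big(-\alpha\ell_t+\frac{\alpha^2}{2Q_t(p_t)}\Big).$$

Condition on everything that precedes the draw of $p_t$. Then $\hat\ell_t(i)$ has mean $1-r(u_t,\bar a_t(i))$, and $1/Q_t(p_t)$ has mean at most $K$. Also $\mathbb E\ell_t=1-\mathbb E\,r(u_t,p_t)$. Taking expectations yields

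$$\mathrm{Regret}(T)\le\mathbb E\sum_t\Delta(u_t,\bar a_t(i))+\sqrt{2KT\log N}.$$

By Lemma 2, the first term on the right is at most

$$\frac12\mathrm{Regret}(T)+\frac{3L_r}2\Big(1+\mathbb E\sum_t(a_t(i)-p^*(u_t))^2\Big).$$

Rearranging proves the claim. ∎

The proof is unchanged if the algorithm is called only on a fixed subset of $[T]$, with all sums restricted to that subset.

### 3.3 A finite family of price maps

For a closed interval $J\subset[0,1]$ and a polynomial $P$, let

$$q_{J,P}(u)=\min\operatorname*{argmax}_{p\in J}\ p\,P(p-u).$$

This is the best price in $J$ if the tail were $P$. By Lemma 1, it approximates $p^*(u)$ when $J$ contains $p^*(u)$ and $(P,P')$ approximates $(g,g')$ on $J-u$. Discretizing $J$ and $P$ gives the next lemma.

**Lemma 3.** *For $h\in(0,1]$ there is an explicit list $\mathcal Q_h$ of at most $Ch^{-\beta^2}$ maps $q_{J,P}$, not depending on $g$, with the following property. On each interval $B\subset\mathcal U$ of length at most $h$, some $q\in\mathcal Q_h$ satisfies $\sup_B|q-p^*|\le Ch^{\beta-1}$.*

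Partition $\mathcal U$ into at most $C/h$ bins of length at most $h$. Let $\mathcal P_h$ be the list of all maps obtained by choosing one member of $\mathcal Q_h$ on each bin. Then

$$\log|\mathcal P_h|\le Ch^{-1}\log(2/h),\qquad \min_{f\in\mathcal P_h}\|f-p^*\|_\infty\le Ch^{\beta-1}.\tag{4}$$

### 3.4 Regret guarantee with scalar pilots

A *pilot* is any rule that announces a guess $\tilde u_t\in\mathcal U$ of $u_t$ before $p_t$ is chosen. It may use all past data.

**Theorem 1.** *Given $S\ge1$ pilots $\tilde u_t(1),\dots,\tilde u_t(S)$, run Algorithm 1 with experts $(f,\nu)\in\mathcal P_h\times[S]$, where $(f,\nu)$ proposes $f(\tilde u_t(\nu))$. Let $\mathcal E=\min_\nu\mathbb E\sum_t(\tilde u_t(\nu)-u_t)^2$. Then*

$$\mathrm{Regret}(T)\le C\Big(\sqrt{T\log T\,\big(h^{-1}\log(2/h)+\log S\big)}+Th^{2\beta-2}+\mathcal E\Big).\tag{5}$$

*In particular, $h=T^{-1/(4\beta-3)}$ gives*

$$\mathrm{Regret}(T)\le C\Big(T^{\frac{2\beta-1}{4\beta-3}}\log T+\sqrt{T\log T\log S}+\mathcal E\Big).\tag{6}$$

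*Proof.* Let $f$ attain the minimum in (4). By Lemma 1,

$$|f(\tilde u_t(\nu))-p^*(u_t)|\le Ch^{\beta-1}+L_p|\tilde u_t(\nu)-u_t|.$$

Proposition 1 with $N=|\mathcal P_h|S$ now gives (5). For the stated $h$, both $\sqrt{T/h}$ and $Th^{2\beta-2}$ equal $T^{\frac{2\beta-1}{4\beta-3}}$. ∎

**Remark 1 (A stream of unknown length).** Theorem 1 of Fan et al. conditions on a single pilot stream, independent of the noise and of the seller's randomization, with accuracy $\eta$ and unknown length $n$. To cover this case, restart our policy with horizons $2,4,8,\dots$ and the same $h$. Since regret is nonnegative, the analysis may complete the last block by repeating the final index and pilot. Summing (5) over blocks gives $\widetilde O\big(\sqrt{n/h}+n(h^{2\beta-2}+\eta^2)\big)$. This is their bound without its localization term.

## 4. The linear utility model: upper bound and minimax optimality

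### 4.1 Upper bound

**Assumption D (Linear utility).** We have $\mu_*(\mathsf c)=\mathsf c^\top\theta_*$, where $\theta_*\in\mathbb R^d$, $\|\theta_*\|_2\le C_\theta$, and $\|\mathsf c_t\|_2\le1$.

**Theorem 2 (Upper bound).** *Under Assumptions A–D, there is a policy with*

$$\mathrm{Regret}(T)\le C\Big(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT}\Big)\log T.$$

*Proof.* By the usual volume comparison, the ball of radius $C_\theta$ has a $T^{-1/2}$-net of size $S\le(1+2C_\theta\sqrt T)^d$. Give each net point $\theta$ the pilot $\mathsf P_{\mathcal U}(\mathsf c_t^\top\theta)$. Then $\mathcal E\le1$ and $\log S\le Cd\log T$. Apply (6). ∎

### 4.2 A polynomial-time variant

Fan et al. also assume that the contexts are independent of the noise and of the seller's randomization, that $\mathbb E\xi_t=0$, and that $v_t\in[0,1]$. Theorem 2 needs none of these conditions. When they hold, one regression pilot can replace the net.

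**Proposition 2.** *Under Assumptions A–D and the three conditions above, the bound of Theorem 2 is attained by a policy that runs in polynomial time for fixed $\beta$. Specifically, it uses $\mathrm{poly}(d,T)$ elementary operations and maximizations of univariate polynomials of degree at most $\lfloor\beta\rfloor+1$.*

### 4.3 Matching lower bound

Following Definition 3 of Fan et al., call an instance *normalized* if:

1. $d=1$, $\theta_*=C_\theta=1$, and the contexts lie in $[0,1]$;
2. the noise has mean zero and the valuations lie in $[0,1]$;
3. Assumptions A–C hold with constants that do not depend on $T$;
4. for each $u\in\mathcal U$, the interval $[p^*(u)-\frac1{16},p^*(u)+\frac1{16}]$ lies in $(0,1)$, and $-\partial_p^2r(u,\cdot)\ge\sigma_r/2$ on it.

**Theorem 3 (Lower bound).** *For each $\beta\ge2$ there is $c_\beta>0$ such that, for every $T$ and every policy, some normalized instance has*

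$$\mathrm{Regret}(T)\ge c_\beta T^{\frac{2\beta-1}{4\beta-3}}.$$

The proof is in Appendix D. It uses $M$ contexts and tilts demand at each baseline optimal price by a slope $\pm\varepsilon$, where $\varepsilon\asymp M^{1-\beta}$. The perturbation vanishes at all of these prices, so the seller must incur regret to learn about it. A policy with regret at most $T\varepsilon^2$ collects total information $O(T\varepsilon^4)$. This is too little to determine $M$ signs when $M\asymp T^{1/(4\beta-3)}$.

## 5. Applications beyond linear utility

**Corollary 1.** *Let Assumptions A–C hold. Suppose that $\mu_*$ belongs to a known class with an $\varepsilon$-net of size $S_\varepsilon$ in the supremum norm. Then some policy satisfies*

$$\mathrm{Regret}(T)\le C\Big(T^{\frac{2\beta-1}{4\beta-3}}\log T+\sqrt{T\log T\log S_\varepsilon}+T\varepsilon^2\Big).$$

*Proof.* Use the net elements, projected onto $\mathcal U$, as the pilots in (6). ∎

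**Sparse linear utility.** Suppose that $\|\mathsf c_t\|_\infty\le1$, $\|\theta_*\|_1\le C_\theta$, and $\|\theta_*\|_0\le s$. Taking an $\ell_1$-net on each support gives $S_\varepsilon\le d^s(1+2C_\theta/\varepsilon)^s$. With $\varepsilon=T^{-1/2}$, the regret is $\widetilde O\big(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{sT}\big)$. Fan et al. obtain $s\sqrt T$ for the second term, under a compatibility condition.

**Hölder utility.** A $\gamma$-Hölder ball on $[0,1]^d$ has $\log S_\varepsilon=O(\varepsilon^{-d/\gamma})$ for fixed $d$, $\gamma$, and radius (Kolmogorov and Tikhomirov 1959). With $\varepsilon=T^{-\gamma/(4\gamma+d)}$, the regret is $\widetilde O\big(T^{\frac{2\beta-1}{4\beta-3}}+T^{\frac{2\gamma+d}{4\gamma+d}}\big)$. This is the rate of Fan et al. without their density condition.

These two policies are not computationally efficient. Where the offline estimators of Fan et al. apply, either one can serve as the single pilot in Theorem 1 after its burn-in phase.

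## 6. Discussions

The proof separates the roles of the assumptions. Quadratic growth reduces a continuum of prices to $O(\log T)$ actions per period. Smoothness of the tail and structure of the utility serve only to build a small family of experts. The two terms of (1) add because the logarithms of the two family sizes add.

The rounding step is one-dimensional, and we make no claim about pricing several products. The degree of the polynomial in Proposition 2 grows with $\beta$, so we also make no claim of a practical advantage over ORBIT.

## Appendix A. Proof for Section 2

*Proof of Lemma 1.* Let $q$ maximize $\phi$ over $J$, and write $p^*=p^*(u)$. Since $\phi(q)\ge\phi(p^*)$,

$$\frac{\sigma_r}2(q-p^*)^2\le r(u,p^*)-r(u,q)\le[r(u,p^*)-\phi(p^*)]-[r(u,q)-\phi(q)]\le\varepsilon|q-p^*|.$$

This is the first claim. For the second, note that $\partial_pr(u,p)=g(p-u)+pg'(p-u)$ is $2L_g$-Lipschitz in $u$. Apply the first claim with $J=[0,1]$ and $\phi=r(u',\cdot)$. ∎

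## Appendix B. Proof for Section 3

*Proof of Lemma 3.* Put $\Lambda=L_p+1$ and $C_0=(1+L_g)e^{1+V}$. Let $\mathcal Q_h$ list the maps $q_{J,P}$ for which

- $J=[\bar p-\Lambda h,\bar p+\Lambda h]\cap[0,1]$ with $\bar p\in h\mathbb Z\cap[0,1]$, and
- $P$ has degree at most $k$ and coefficients in $h^{\beta-1}\mathbb Z\cap[-C_0,C_0]$.

The list has at most $Ch^{-1-(\beta-1)(k+1)}\le Ch^{-\beta^2}$ entries.

Fix $B$, which we may take to be closed. Since $p^*$ is $L_p$-Lipschitz, one of the windows $J$ contains $p^*(B)$. The interval $I=\{p-u:p\in J,\ u\in B\}$ lies in $[-V,V]$ and has length $0<|I|\le Ch$.

Fix $z_0\in I$. For each $z\in I$, Assumption B gives $|g-P_z|\le L_g|I|^\beta$ on $I$, and hence $|P_z-P_{z_0}|\le2L_g|I|^\beta$ on $I$. Markov's polynomial inequality states that $\sup_I|R'|\le(2k^2/|I|)\sup_I|R|$ for every polynomial $R$ of degree at most $k$. Therefore

$$|g'(z)-P_{z_0}'(z)|=|(P_z-P_{z_0})'(z)|\le4k^2L_g|I|^{\beta-1}.$$

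The coefficients of $P_{z_0}$ in the monomial basis are bounded by $(1+L_g)\sum_j(1+V)^j/j!\le C_0$. Rounding them toward zero gives a listed polynomial $P$ with

$$|P-g|+|P'-g'|\le Ch^{\beta-1}\quad\text{on }I.$$

For $u\in B$, the function $\phi(p)=pP(p-u)$ thus satisfies $|\phi'-\partial_pr(u,\cdot)|\le Ch^{\beta-1}$ on $J$. Lemma 1 gives $|q_{J,P}(u)-p^*(u)|\le Ch^{\beta-1}$. ∎

## Appendix C. Proof for Section 4.2

*Proof of Proposition 2.* Regret is at most $T$, so assume $d\le T$ and put $\lambda=\sqrt{d/T}$. With sums over the exploration periods before $t$, let

$$A_t=I_d+\sum_\tau\mathsf c_\tau\mathsf c_\tau^\top,\qquad\hat\theta_t=A_t^{-1}\sum_\tau y_\tau\mathsf c_\tau.$$

If $\mathsf c_t^\top A_t^{-1}\mathsf c_t>\lambda$, explore by posting a uniform price in $[0,1]$. Otherwise call the policy of Theorem 1, with $h=T^{-1/(4\beta-3)}$ and the single pilot $\mathsf P_{\mathcal U}(\mathsf c_t^\top\hat\theta_t)$.

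*Regret.* Condition on the contexts, which fixes the exploration periods. Each exploration multiplies $\det A_t$ by more than $1+\lambda\ge e^{\lambda/2}$, and $\det A_{T+1}\le(1+T)^d$. So there are at most $2\sqrt{dT}\log(1+T)$ explorations, each costing at most $1$.

The exploration outcomes $y_\tau$ are independent Bernoulli variables with means $\mathbb Ev_\tau=\mathsf c_\tau^\top\theta_*$. In any other period, the bias–variance decomposition gives

$$\mathbb E(\mathsf c_t^\top\hat\theta_t-u_t)^2\le(\mathsf c_t^\top A_t^{-1}\theta_*)^2+\sum_\tau(\mathsf c_t^\top A_t^{-1}\mathsf c_\tau)^2\le(C_\theta^2+1)\,\mathsf c_t^\top A_t^{-1}\mathsf c_t\le C\lambda.$$

Apply (6) to these periods, with $S=1$ and $\mathcal E\le C\sqrt{dT}$.

*Computation.* An expert is a choice of one member of $\mathcal Q_h$ per bin. Its proposal, and hence its estimated loss, depends only on the choice for the bin containing the pilot. By induction, $w_t$ is a product measure over bins. Each step of Algorithm 1 involves only the active factor, which has $|\mathcal Q_h|\le CT^{\beta^2/(4\beta-3)}$ entries. Each entry requires one maximization of a polynomial of degree at most $k+1$. ∎

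## Appendix D. Proofs for the lower bound in Section 4.3

**Baseline.** Add a uniform variable on $[-\frac14,\frac14]$ to an independent variable with a fixed, even, $C^\infty$ density supported in $[-\frac1{32},\frac1{32}]$. The sum has mean zero, support in $[-\frac9{32},\frac9{32}]$, and a $C^\infty$ tail $g_0$. Averaging the tail of the uniform variable shows that

$$g_0(z)=\tfrac12-2z\ \ \big(|z|\le\tfrac7{32}\big),\qquad g_0(z)\le\tfrac12-2z\ \ \big(z\le\tfrac7{32}\big),\qquad g_0(z)\le\tfrac1{16}\ \ \big(z\ge\tfrac7{32}\big).\tag{7}$$

Let $\mathcal U=[\frac38,\frac12]$. For $u\in\mathcal U$, the parabola $p\big(\frac12-2(p-u)\big)$ peaks at $p_0(u)=\frac18+\frac u2\in[\frac5{16},\frac38]$. The gap $p_0(u)-u$ ranges over $Z=[-\frac18,-\frac1{16}]$.

**Contexts.** Let $M=\lceil T^{1/(4\beta-3)}\rceil$. Split $Z$ into $M$ equal cells with midpoints $z_j$, and define $x_j\in\mathcal U$ by $p_0(x_j)-x_j=z_j$. The contexts $\mathsf c_t=u_t$ are i.i.d. uniform on $\{x_1,\dots,x_M\}$.

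**Perturbations.** Fix an odd $C^\infty$ function $\varphi$ supported in $(-\frac1{32},\frac1{32})$ with $\varphi'(0)=\|\varphi'\|_\infty=1$. Put

$$\delta=\min\Big\{\frac1{16},\ \frac1{2+\|\varphi''\|_\infty}\Big\},\qquad\varepsilon=\delta M^{1-\beta}.$$

For $\omega\in\{-1,1\}^M$, define

$$b_\omega(z)=\frac\varepsilon M\sum_{j=1}^M\omega_j\varphi\big(M(z-z_j)\big),\qquad g_\omega=g_0+b_\omega.$$

The $j$th summand is supported inside the $j$th cell. Thus $b_\omega$ is $\varepsilon$-Lipschitz, $b_\omega(z_j)=0$, and $b_\omega'(z_j)=\omega_j\varepsilon$.

**Lemma 4.** *Each $g_\omega$ is the tail of a normalized instance with $\sigma_r=\frac14$, and $g_\omega\in[\frac58,\frac34]$ on $Z$. Its oracle price map satisfies*

$$\frac\varepsilon{16}\le\omega_j\big(p_\omega^*(x_j)-p_0(x_j)\big)\le\frac\varepsilon8,\qquad j\in[M].\tag{8}$$

### D.1 Proof of Theorem 3

Fix a policy. Let $R_\omega$ be its regret under $g_\omega$, and let $\bar R$ be the average of $R_\omega$ over $\omega$. Since $M\le2T^{1/(4\beta-3)}$, we have $T\varepsilon^2\ge\delta^24^{1-\beta}T^{\frac{2\beta-1}{4\beta-3}}$. It therefore suffices to show that $\bar R\ge2^{-13}T\varepsilon^2$, and we may assume that $\bar R\le T\varepsilon^2$.

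Let $\mathbb P_\omega$ be the law of the transcript, including the policy's random seed. Let $\omega^{(j)}$ be $\omega$ with its $j$th sign flipped.

*Step 1: small regret gives little information.* Flipping $\omega_j$ changes $g_\omega(z)$ only inside cell $j$, and there by $2|b_\omega(z)|$. For Bernoulli means $a,a'\in[\frac58,\frac34]$,

$$\mathrm{kl}(a,a')\le\frac{(a-a')^2}{a'(1-a')}\le6(a-a')^2.$$

Moreover $b_\omega$ vanishes at $p_0(u_t)-u_t$, so $|b_\omega(p_t-u_t)|\le\varepsilon|p_t-p_0(u_t)|$. The chain rule for relative entropy now gives

$$\sum_{j=1}^M\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})\le24\varepsilon^2\,\mathbb E_\omega\sum_t(p_t-p_0(u_t))^2\le24\varepsilon^2\big(16R_\omega+T\varepsilon^2\big).$$

The last step uses (8) and $(p-p_\omega^*(u))^2\le8\Delta(u,p)$.

The average divergence over $(\omega,j)$ is therefore at most $408\,T\varepsilon^4/M\le408\,\delta^4<\frac12$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})$ is at most $\frac12$.

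*Step 2: little information forces regret.* Let $\hat\omega_{t,j}=1$ if the price that the policy would post in period $t$ at context $x_j$ is at least $p_0(x_j)$. Otherwise let $\hat\omega_{t,j}=-1$. This sign is a function of the seed and the first $t-1$ periods, so it is independent of $\mathsf c_t$.

If $\mathsf c_t=x_j$ and $\hat\omega_{t,j}\ne\omega_j$, then by (8) the period costs at least $\frac18(\varepsilon/16)^2=2^{-11}\varepsilon^2$. Hence

$$R_\omega\ge2^{-11}\varepsilon^2\sum_{t=1}^T\frac1M\sum_{j=1}^M\mathbb P_\omega(\hat\omega_{t,j}\ne\omega_j).$$

The error probabilities of $\hat\omega_{t,j}$ under $\omega$ and $\omega^{(j)}$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})$. By Step 1, the error probability averaged over $(\omega,j)$ is at least $\frac14$ for each $t$. Thus $\bar R\ge2^{-13}T\varepsilon^2$. ∎

### D.2 Proof of Lemma 4

*The noise law.* On $Z$ we have $g_\omega'\le-2+\varepsilon<0$. Outside the interior of $Z$ we have $g_\omega=g_0$. So $g_\omega$ is the tail of a law on $[-\frac9{32},\frac9{32}]$, and on $Z$ it lies between its endpoint values $\frac58$ and $\frac34$. The mean is zero because $\int b_\omega=0$. All valuations lie in $[\frac3{32},\frac{25}{32}]$.

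*Smoothness.* For each $i\ge0$, $\|b_\omega^{(i)}\|_\infty\le\delta M^{i-\beta}\|\varphi^{(i)}\|_\infty$. This bounds the derivatives of orders $i\le k$ uniformly in $M$. The degree-$k$ Taylor remainder of $b_\omega$ at distance $s$ is at most a constant times

$$M^{-\beta}\min\{(Ms)^k,(Ms)^{k+1}\}\le s^\beta.$$

The same estimate with $M=1$ applies to $g_0$. So Assumption B holds with $L_g$ independent of $T$ and $\omega$.

*Quadratic growth.* Fix $u\in\mathcal U$, write $p_0=p_0(u)$, and set

$$\bar r(p)=p\big(\tfrac12-2(p-u)+b_\omega(p-u)\big).$$

The choice of $\delta$ gives $\bar r''(p)=-4+2b_\omega'(p-u)+pb_\omega''(p-u)\in[-5,-3]$ on $[0,1]$. Also

$$\bar r'(p_0)=b_\omega(p_0-u)+p_0\,b_\omega'(p_0-u).\tag{9}$$

Since $|b_\omega|\le\varepsilon/32$, we have $|\bar r'(p_0)|\le\varepsilon$. Hence $\bar r$ has an interior maximizer $\bar p$ with $|\bar p-p_0|\le\varepsilon/3<\frac1{32}$. The three parts of (7) now give the following.

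- If $|p-\bar p|\le\frac1{16}$, then $p\in(0,1)$ and $|p-u|<\frac7{32}$. So $r(u,p)=\bar r(p)$ and $-\partial_p^2r(u,p)\ge3$.
- If $p-u\le\frac7{32}$, then $r(u,p)\le\bar r(p)\le\bar r(\bar p)-\frac32(p-\bar p)^2$.
- If $p-u>\frac7{32}$, then $r(u,p)\le\frac1{16}$, whereas $\bar r(\bar p)\ge\bar r(p_0)\ge\frac5{16}\cdot\frac58$. The difference exceeds $\frac18\ge\frac18(p-\bar p)^2$.

Thus $p_\omega^*(u)=\bar p$, the lower growth bound holds with $\sigma_r=\frac14$, and condition 4 of normalization holds. The upper growth bound holds with $L_r=3L_g$, by Taylor's theorem at $\bar p$ and $|\partial_p^2r|\le3L_g$.

*The price shift.* At $u=x_j$, equation (9) reads $\bar r'(p_0)=p_0\omega_j\varepsilon$. Since $p_0\in[\frac5{16},\frac38]$ and $-\bar r''\in[3,5]$, the mean value theorem gives (8). ∎
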